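# Regression Estimation by Triangulation When Both Variables Have Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

In errors-in-variables regression with heteroscedastic measurement errors, the classical optimal rate is found by adding up the squared characteristic functions of the errors. We show that information is no longer additive when the errors in both variables have known distributions and are independent of the true covariate. The rate is then governed by the smallest eigenvalue of a $2\times2$ matrix, which measures how far the directions of precise measurement are spread apart. We consider curves of Hölder smoothness $\beta\ge2$ whose graphs advance in every direction of a given arc, with a design density that has smoothness $\beta-1$ and is bounded below on an interval. Our upper bound allows any array of errors with bounded first moments for which the observations have bounded densities. For normal and symmetric gamma errors, under conditions on their scales and axes, its exponent is minimax optimal, and the rate itself is optimal when one frequency range dominates. In particular, two samples that each allow only a nonparametric rate can together give the rate $n^{-1/2}$.

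KEY WORDS: Correlated errors; Deconvolution; Errors in both variables; Heteroscedasticity; Minimax rate; One-step estimator.

## 1. INTRODUCTION

We study the estimation of a smooth curve $m$ from points whose two coordinates are both observed with error. The data are $n$ independent pairs

$$Y_j=m(X_j)+\eta_j,\qquad W_j=X_j+U_j,\qquad X_j\sim f_X, \tag{1}$$

where $f_X$ is unknown and the error distributions may depend on $j$ and $n$. Write $g^{\rm ft}$ for the Fourier transform of $g$. For identically distributed $U_j$ with $|f_U^{\rm ft}(t)|\asymp |t|^{-\nu}$, Fan and Truong (1993) showed that the optimal pointwise rate at smoothness $\beta$ is $n^{-\beta/(2\beta+2\nu+1)}$. Delaigle and Meister (2007) solved the heteroscedastic problem. Under regularity conditions, their optimal rate is $a_n^{-\beta}$, where

$$a_n^{2\beta+1}\asymp A_n(a_n),\qquad A_n(t)=\sum_{j=1}^n|f_{U_j}^{\rm ft}(t)|^2. \tag{2}$$

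(See Delaigle and Meister 2008 for densities, and Thiam 2026 for additional error-free covariates.) Because $A_n$ is a sum, pooling two samples gives, in order of magnitude, only the better of their two rates.

In that theory the distribution of $\eta_j$ is unknown and may depend on $X_j$. In method comparison, geochronology and the pooling of epidemiological studies, however, each point comes with its own error variances in both coordinates, and often with a correlation. Straight-line fitting in this setting is classical (York 1969; Kulathinal, Kuulasmaa, and Gasbarra 2002; Cheng and Riu 2006). We treat its nonparametric version, in which $\varepsilon_j=(U_j,\eta_j)^\top$ is independent of $X_j$ and has a known distribution.

The answer differs from (2) in form. Take increasing curves with slope bounded away from 0, and independent $U_j$ and $\eta_j$ of the types described in Section 3. Then $A_n(t)$ must be replaced by

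$$A_n(t)+B_n(t)+t^2\min\{A_n(t),B_n(t)\},\qquad B_n(t)=\sum_{j=1}^n|f_{\eta_j}^{\rm ft}(t)|^2. \tag{3}$$

The last term is an interaction between observations. For example, suppose that $n_1$ points have an exact covariate and the other $n_2$ have an exact response, the remaining coordinate carrying a standard normal error. The minimax rate is then $\min\{n^{-\beta/(2\beta+1)},(n_1n_2)^{-1/4}\}$. The interaction matters even for homoscedastic data: with Laplace errors in both variables, the minimax rate is $n^{-\beta/(2\beta+3)}$ instead of $n^{-\beta/(2\beta+5)}$. Correlated errors can produce the same effect for curves that are not monotone.

The closest earlier idea is quantile matching in unlinked monotone regression (Carpentier and Schlüter 2016). For an error-free covariate, Balabdaoui, Doss, and Durot (2021) showed that a known, very rough response error can improve the usual rate, up to $n^{-1/2}$. The balanced case of the two-sample example is of this elementary kind. The factor $t^2$ in (3) reflects the gain from deconvolving a distribution function instead of a density (Hall and Lahiri 2008). Independence of the errors in (1) has been used for identification by Schennach and Hu (2013) and by Gassiat, Le Corff, and Lehéricy (2022). Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012) obtained logarithmic rates for manifolds under homoscedastic normal noise. To our knowledge, neither (3) nor its general form has appeared before.

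In Section 2 we construct an estimator for general bivariate errors and give upper and lower bounds. In Section 3 we evaluate the rates. In Section 4 we show that, for ordinary smooth measurement errors, the gain requires only a nonzero slope at the point of interest. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Put $O_j=(W_j,Y_j)^\top$, $f_j^{\rm ft}(\xi)=E\exp(i\xi\cdot\varepsilon_j)$ and $v_\alpha=(\cos\alpha,\sin\alpha)^\top$. Fix $x\in(0,1)$, $\beta\ge2$, and a closed interval of angles $\mathcal A$ that contains 0 and has length in $(0,\pi)$. Let $\|\cdot\|_{\mathcal C^\beta}$ be the Hölder norm, based on derivatives of order less than $\beta$. Let $F_X$ be the distribution function of $X_j$. The class $\mathcal F$ consists of the pairs $(m,f_X)$ that satisfy the following condition.

**Condition A.**

(A1) $f_X$ vanishes outside $[0,1]$, and $f_X\ge1/C_0$ on $[0,1]$.

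(A2) $\|m\|_{\mathcal C^\beta}\le C_0$ and $\|F_X\|_{\mathcal C^\beta}\le C_0$ on $[0,1]$.

(A3) $\cos\alpha+m'\sin\alpha\ge1/C_0$ on $[0,1]$, for all $\alpha\in\mathcal A$.

For $\mathcal A=[-\alpha_0,\alpha_0]$, (A3) is only a bound on $|m'|$. For $\mathcal A=[-\alpha_0,\pi/2+\alpha_0]$, it keeps $m'$ in a compact subset of $(0,\infty)$, and any such subset is allowed if $\alpha_0$ is small and $C_0$ is large. We call this second case that of *increasing curves*.

**Condition B.**

(B1) $\varepsilon_j$ is independent of $X_j$, its distribution is known, and $E|\varepsilon_j|\le C_1$.

(B2) For all $(m,f_X)\in\mathcal F$, each $O_j$ has a density bounded by $C_1$.

Condition (B2) holds if the $\varepsilon_j$ have uniformly bounded densities, but it also allows singular errors. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $j$ or $(m,f_X)$.

Parameterize the graph by $\gamma(q)=(F_X^{-1}(q),m\{F_X^{-1}(q)\})^\top$, $0\le q\le1$. Let $\Gamma$ be the set of curves obtained from $\mathcal F$. It is bounded in $\mathcal C^\beta$ and compact in the supremum norm, and its members satisfy $c\le v_\alpha\cdot\gamma'\le C$ for $\alpha\in\mathcal A$. Hence $v_\alpha\cdot\gamma$ is the quantile function of the projection $v_\alpha\cdot(X,m(X))^\top$. Each projection thus places $\gamma(q)$ on a line, and two different lines determine the point.

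We combine the directions by weighted least squares, separately in each frequency band. Define

$$w_j(\alpha,t)=\inf_{|s|\le t}|f_j^{\rm ft}(sv_\alpha)|^2,\qquad w=\sum_jw_j,\qquad N_n(t)=\int_{\mathcal A}v_\alpha v_\alpha^\top w(\alpha,t)\,d\alpha .$$

The smallest eigenvalue $\lambda_n(t)$ of $N_n(t)$ is nonincreasing in $t$. The quantity that takes the place of $A_n(t)$ is

$$I_n(t)=t^3\lambda_n(t)=t^3\min_{\alpha^*\in\mathbb R}\int_{\mathcal A}\sin^2(\alpha-\alpha^*)\,w(\alpha,t)\,d\alpha, \tag{4}$$

and our rate $r_n$ is given by

$$r_n^2=\inf_{T\ge1}\Big\{T^{-2\beta}+\int_1^T\frac{dt}{I_n(t)}\Big\}. \tag{5}$$

*Kernels.* Write $g_h=h^{-1}g(\cdot/h)$. Let $K^0$ be bounded and supported on $[0,1]$, with $\int K^0=1$ and $\int u^kK^0(u)\,du=0$ for $1\le k<\beta$. Let $V$ be a real, even Schwartz function such that $V^{\rm ft}$ is supported on $[-1,1]$ and equals 1 near 0. Put

$$K=K^0*V_\epsilon+V_{1/\epsilon}-K^0*V_{1/\epsilon},$$

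with $\epsilon$ so small that $\|K-K^0\|_1\le1/4$. Then $K$ is a Schwartz function, and $K^{\rm ft}$ has compact support and equals 1 near 0. At points $q>1/2$ we reflect both $K^0$ and $K$ about the origin.

For a small constant $h_0\le 1/2$, let $h_l=2^{-l}h_0$ for $l\ge0$, and let $h_{-1}=1/h_0$. Put $\psi_l=K_{h_l}-K_{h_{l-1}}$ and $\Psi_l(u)=\int_{-\infty}^u\psi_l$.

*One step.* Take a pilot $\tilde\gamma\in\Gamma$ and a bandwidth $h=h_{\bar l}$. For $q\in[0,1]$, put

$$b_\alpha=v_\alpha\cdot\tilde\gamma'(q),\qquad u_\alpha(z)=v_\alpha\cdot\{z-\tilde\gamma(q)\}/b_\alpha .$$

Let $t_l=C_K/h_l$, where the constant $C_K\ge1$ is so large that $\Psi_l^{\rm ft}(b_\alpha t)=0$ for $|t|>t_l$. Define the $\mathbb R^2$-valued functions

$$G_{j,q}(z)=\sum_{l=0}^{\bar l}N_n(t_l)^{-1}\int_{\mathcal A}v_\alpha b_\alpha\Psi_l\{u_\alpha(z)\}\,w_j(\alpha,t_l)\,d\alpha,\qquad G_q=\sum_jG_{j,q}.$$

Let $G^*_{j,q}$ have Fourier transform $G_{j,q}^{\rm ft}(\xi)/f_j^{\rm ft}(-\xi)$, with $0/0=0$. Writing $\nabla$ for the Jacobian, set

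$$S(q)=\sum_jG^*_{j,q}(O_j)-\int_0^1G_q\{\tilde\gamma(s)\}\,ds,$$

$$Rg(q)=\int_0^1\big[\nabla G_q\{\tilde\gamma(s)\}-K_h^0(s-q)\,{\rm Id}\big]g(s)\,ds.$$

The updated curve is

$$\hat\gamma=\tilde\gamma+({\rm Id}+R)^{-1}S. \tag{6}$$

The weights extend those of Delaigle and Meister (2007). Integration over directions is the back-projection of tomography (Natterer 1986), and we apply (6) with sample splitting, as is usual for one-step estimators (Bickel 1982).

*The estimator.* Let $k=\lceil\log_2(1/r_n)\rceil$ and $D_*=r_n^{(\beta+1)/(2\beta)}$. For a small constant $D_0$, put $D_i=\max(2^{-i}D_0,D_*)$ for $i\ge1$, so that $D_k=D_*$. Let $h(D)$ be the smallest $h_l$ that is at least $4C_KD^{2/(\beta+1)}$. Divide the sample into groups $\mathcal S_0,\dots,\mathcal S_{k+1}$ as in Lemma A.3. When (6) is applied to a group, all sums over $j$, including the one in $N_n$, run over that group.

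1. Compute $\hat\phi(\xi)=|\mathcal S_0|^{-1}\sum_{j\in\mathcal S_0}e^{i\xi\cdot O_j}/f_j^{\rm ft}(\xi)$. Let $\tilde\gamma_0\in\Gamma$ minimize the $L_2$ distance between $\hat\phi$ and $\int_0^1e^{i\xi\cdot\gamma(q)}dq$ on the disc $|\xi|\le1/(2C_1)$.
2. For $i=1,\dots,k$, apply (6) to $\mathcal S_i$ with pilot $\tilde\gamma_{i-1}$ and bandwidth $h(D_{i-1})$. Let $\tilde\gamma_i$ be an $L_2$-nearest point of $\Gamma$ to the result.
3. Apply (6) to $\mathcal S_{k+1}$ with pilot $\tilde\gamma_k$ and bandwidth $h(D_*)$. Let $(\tilde m,\tilde F)$ correspond to $\tilde\gamma_k$, write $\hat\gamma\{\tilde F(x)\}=(\hat x,\hat y)^\top$, and put

$$\hat m_n(x)=\hat y+\tilde m'(x)(x-\hat x). \tag{7}$$

### 2.1 Theoretical Properties

**Theorem 1.** Assume Condition B and $r_n\to0$. Then, for all $d>0$,

$$\limsup_{n\to\infty}\ \sup_{(m,f_X)\in\mathcal F}P\big(|\hat m_n(x)-m(x)|^2>d\,r_n^2\big)\le C/d .$$

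For the lower bound we specialize the errors. A variable is *symmetric gamma of order* $\nu$ if its characteristic function is $(1+t^2)^{-\nu/2}$. Order 2 is the Laplace distribution.

**Condition C.**

(C1) $\varepsilon_j=\sigma_{j1}Z_{j1}v_{j1}+\sigma_{j2}Z_{j2}v_{j2}$ has a known distribution, with orthonormal axes $v_{j1},v_{j2}$ and independent $X_j,Z_{j1},Z_{j2}$. Each $Z_{jk}$ is standard normal, or symmetric gamma of an order in $[2,C_2]$.

(C2) $0\le\sigma_{j1}\le C_2$ and $1/C_2\le\sigma_{j2}\le C_2$.

(C3) $v_{j1}=v_\alpha$ for some $\alpha$ with $[\alpha-1/C_2,\alpha+1/C_2]\subset\mathcal A$. The same holds for $v_{j2}$, unless $Z_{j2}$ is normal.

Subject to these bounds, the types, scales and axes may vary freely with $j$ and $n$. Condition C implies Condition B, because $v_{j1}\cdot(X,m(X))^\top$ and $\sigma_{j2}Z_{j2}$ have bounded densities. It also implies $r_n\to0$, because $I_n/n$ is bounded below on each interval $[1,T]$.

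**Theorem 2.** Assume Condition C, and let $C_0$ be sufficiently large. Fix any $L>0$ and put

$$\underline r_n^2=\sup_{t\ge1}\ \min\{t^{-2\beta},\ t/I_n(t),\ t^L/n\}. \tag{8}$$

There is a constant $c>0$, depending on $L$, such that for all $n$:

(a) every estimator $\check m(x)$ satisfies $\sup_{(m,f_X)\in\mathcal F}P(|\check m(x)-m(x)|\ge c\,\underline r_n)\ge1/4$;

(b) $\underline r_n\ge c\,n^{-\beta/L}r_n$.

Since $L$ is arbitrary, $r_n$ cannot be improved by any power of $n$, for any array that satisfies Condition C. Moreover, $r_n$ is the exact minimax rate whenever some $t=a_n$ makes the minimum in (8) of order $r_n^2$. This is the analogue of (2), and it holds in all the examples below. For other arrays we do not determine factors of order $n^{o(1)}$.

The smallest eigenvalue of a sum of matrices can greatly exceed the sum of their smallest eigenvalues. This is why pooling can change the rate.

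## 3. THE CASE OF NORMAL AND SYMMETRIC GAMMA ERRORS

Let $\varphi_{jk}$ be the characteristic function of $\sigma_{jk}Z_{jk}$, and put

$$M_n(t)=\sum_{j=1}^n\sum_{k=1}^2\varphi_{jk}(t)^2v_{jk}v_{jk}^\top,\qquad J_n(t)={\rm tr}\,M_n(t)+t^2\lambda_{\min}\{M_n(t)\}.$$

**Proposition 1.** Assume Condition C, and suppose that for each $j$, either $Z_{j2}$ is normal or $\sigma_{j1}\ge1/C_2$. Then $c\,J_n(Ct)\le I_n(t)\le C\,J_n(ct)$ for all $t\ge1$.

For normal errors with covariance matrices $\Sigma_j$, we have simply

$$M_n(t)=\sum_{j=1}^n\exp(-t^2\Sigma_j).$$

If the axes are the coordinate axes, then $J_n$ equals (3). If in addition all $\eta_j$ are standard normal, then the terms involving $B_n$ can be absorbed in $A_n$, and we recover the quantity in (2).

In each example, Theorem 1 and Theorem 2(a) hold with the same rate.

*Example 1: One exact direction per observation.* Let the errors be normal with $\sigma_{j1}=0$, and let $s_n^2$ be the smallest eigenvalue of $n^{-1}\sum_jv_{j1}v_{j1}^\top$. Then $I_n(t)\asymp n(1+s_n^2t^2)$. The integral in (5) is at most $C\min(T,1/s_n)/n$. In (8), take $L=1$ and $t=\min(n^{1/(2\beta+1)},1/s_n)$. The minimax rate is therefore

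$$\min\{n^{-\beta/(2\beta+1)},\ (ns_n)^{-1/2}\}.$$

For the two samples of the Introduction, $ns_n\asymp(n_1n_2)^{1/2}$.

For a case without monotonicity, let $U_j=\rho_j\eta_j$ with standard normal $\eta_j$, and let $\mathcal A=[-\alpha_0,\alpha_0]$ with $\sup|\rho_j|<\tan\alpha_0$. Here $s_n$ has the order of the empirical standard deviation of the $\rho_j$. A constant $\rho_j$ gives the usual nonparametric rate, whereas any fixed amount of variation gives $n^{-1/2}$.

*Example 2: Smoothly varying precision.* Take increasing curves, and independent normal errors with ${\rm sd}(U_j)=(j/n)^{1/\kappa}$ and ${\rm sd}(\eta_j)=(1-j/n)^{1/\kappa}$. For $1\le t\le n^{1/\kappa}$ we have $A_n\asymp B_n\asymp nt^{-\kappa}$, and so $I_n\asymp nt^{2-\kappa}$. The minimax rate is $n^{-\beta/(2\beta+\kappa-1)}$ for $\kappa>1$, and $n^{-1/2}$ for $0<\kappa<1$. Formula (2) gives $n^{-\beta/(2\beta+\kappa+1)}$.

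*Example 3: Ordinary smooth errors.* Take increasing curves, and independent homoscedastic symmetric gamma errors of orders $\nu,\mu\ge2$. By (3), the minimax rate is $n^{-\beta/(2\beta+\kappa)}$, where

$$\kappa=\min\{2\min(\nu,\mu)+1,\ 2\max(\nu,\mu)-1\}.$$

Suppose instead that half of the points have Laplace $U_j$ and normal $\eta_j$, and the other half the reverse. Each half alone has minimax rate $n^{-\beta/(2\beta+5)}$, and the pooled sample has minimax rate $n^{-\beta/(2\beta+3)}$.

## 4. THE CASE OF CURVES OF ARBITRARY SHAPE

Condition (A3) is global. If the measurement errors are not supersmooth, the last term of (3) can be exploited under local assumptions, and by a simpler estimator.

**Condition D.**

(D1) $X_j,U_j,\eta_j$ are independent, the error distributions are known, and $|f_{U_j}^{\rm ft}(t)|\ge C_3^{-1}(1+|t|)^{-C_3}$.

(D2) $X_j$ and $Y_j$ have densities bounded by $C_3$.

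(D3) On $[x-2/C_3,x+2/C_3]$ we have $\|m\|_{\mathcal C^\beta},\|F_X\|_{\mathcal C^\beta}\le C_3$ and $m',f_X\ge1/C_3$.

Negative slopes are handled by changing the sign of $Y_j$. Let $\Omega\ge0$ be infinitely differentiable, equal to 1 near $x$, and supported within $1/C_3$ of $x$. Define $\Omega_j$ by $\Omega_j^{\rm ft}(t)=\Omega^{\rm ft}(t)/f_{U_j}^{\rm ft}(-t)$. For integrable $g$, let $g_j^U$ have Fourier transform $g^{\rm ft}(t)V^{\rm ft}(ht)f_{U_j}^{\rm ft}(t)/A_n(t)$, and define $g_j^\eta$ in the same way from $\eta_j$ and $B_n$. For $|y|\le C_3+1$, put

$$\hat H(y)=\sum_j\Omega_j(W_j)\,(1_{[-C_3-1,\,y]})_j^\eta(Y_j)-\sum_j(\Omega1_{(-\infty,x]})_j^U(W_j),$$

and let

$$\varrho_n^2=h^{2\beta}+\int_0^{1/h}\frac{dt}{(1+t^2)\min\{A_n(t),B_n(t)\}}.$$

**Proposition 2.** Assume Condition D and $\varrho_n\to0$. Let $\bar m_n(x)$ minimize $|\hat H(y)|$ over the multiples $y$ of $\varrho_n$ with $|y|\le C_3+1$. Then $\bar m_n(x)-m(x)=O_P(\varrho_n)$, uniformly over the models that satisfy Condition D.

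With Laplace errors in both variables, this gives the rate $n^{-\beta/(2\beta+3)}$ whatever the shape of $m$ away from $x$. By Example 3, that rate is optimal.

## APPENDIX: PROOFS

The first lemma shows that the least squares weights are stable even when the informative directions are almost parallel. Matrices carry the operator norm.

**Lemma A.1.** If $\lambda_n(t)>0$, then for every $\phi\in\mathcal C^1(\mathcal A)$,

$$\Big\|N_n(t)^{-1}\int_{\mathcal A}v_\alpha v_\alpha^\top\phi(\alpha)w(\alpha,t)\,d\alpha\Big\|\le\|\phi\|_\infty+C\|\phi'\|_\infty .$$

*Proof.* Let $\alpha^*$ attain the minimum in (4), and let $\bar\alpha$ minimize $|\sin(\alpha-\alpha^*)|$ over $\mathcal A$. Since $\mathcal A$ has length less than $\pi$,

$$|\alpha-\bar\alpha|\le C|\sin(\alpha-\bar\alpha)|\le2C|\sin(\alpha-\alpha^*)|,\qquad\alpha\in\mathcal A.$$

The constant $\phi(\bar\alpha)$ contributes $\phi(\bar\alpha){\rm Id}$. Moreover,

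$$\int_{\mathcal A}|N_n^{-1}v_\alpha|^2w\,d\alpha={\rm tr}\,N_n^{-1}\le2/\lambda_n. \tag{A.1}$$

By the Cauchy–Schwarz inequality, $\phi-\phi(\bar\alpha)$ therefore contributes at most $C\|\phi'\|_\infty(2/\lambda_n)^{1/2}\lambda_n^{1/2}$. ∎

**Lemma A.2.** Assume Condition B, and let $h_0$ be small enough. Let $\tilde\gamma\in\Gamma$ be nonrandom with $\|\tilde\gamma-\gamma\|_\infty\le D\le h$, and let $\lambda_n(t_{\bar l})>0$. Then (6) is well defined, and

$$\|E\hat\gamma-\gamma\|_\infty\le C\Big(h^\beta+\frac{D^2}h\Big),\qquad\sup_qE|\hat\gamma(q)-E\hat\gamma(q)|^2\le C\sum_{l=0}^{\bar l}\frac1{t_l^2\lambda_n(t_l)} .$$

*Proof.* We begin with the variance of $S$. Explicitly,

$$G^*_{j,q}(z)=\frac1{2\pi}\sum_lN_n(t_l)^{-1}\int_{\mathcal A}\int_{\mathbb R}v_\alpha b_\alpha^2\Psi_l^{\rm ft}(b_\alpha t)\frac{w_j(\alpha,t_l)}{f_j^{\rm ft}(-tv_\alpha)}e^{-itv_\alpha\cdot\{z-\tilde\gamma(q)\}}\,dt\,d\alpha .$$

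Hence $EG^*_{j,q}(z+\varepsilon_j)=G_{j,q}(z)$. The map $(t,\alpha)\mapsto tv_\alpha$ is one-to-one for $t\ne0$ and has Jacobian $|t|$. The $\Psi_l^{\rm ft}$ vanish near 0, and a bounded number of them are nonzero at any point. Where the $l$th integrand is nonzero, $|f_j^{\rm ft}(-tv_\alpha)|^2\ge w_j(\alpha,t_l)$. By (B2) and Parseval's identity in the plane,

$$\sum_jE|G^*_{j,q}(O_j)|^2\le C\sum_l\int_{\mathcal A}|N_n(t_l)^{-1}v_\alpha|^2w(\alpha,t_l)\,d\alpha\int\frac{|\Psi_l^{\rm ft}(t)|^2}{|t|}dt\le C\sum_l\frac{h_l^2}{\lambda_n(t_l)}. \tag{A.2}$$

The last step uses (A.1) and scaling.

Next we bound $R$. The $l$th summand $G^{(l)}$ of $G_q$ has Jacobian

$$\nabla G^{(l)}(z)=N_n(t_l)^{-1}\int_{\mathcal A}v_\alpha v_\alpha^\top\psi_l\{u_\alpha(z)\}w(\alpha,t_l)\,d\alpha .$$

For $i\le2$ we have $|\psi_l^{(i)}(u)|\le Ch_l^{-i-1}(1+|u|/h_l)^{-5}$. The exception is the term $K_{1/h_0}$ in $\psi_0$. That term and its derivatives are bounded by $Ch_0$, so it adds at most $Ch_0$ to each bound below. These constants do not depend on $h_0$.

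If $z=\tilde\gamma(q)+s\tilde\gamma'(q)+\mathbf d$, then $u_\alpha(z)=s+v_\alpha\cdot\mathbf d/b_\alpha$. Thus $|u_\alpha-s|+|\partial_\alpha u_\alpha|\le C|\mathbf d|$. At $z=\tilde\gamma(q+s)$ we have $|\mathbf d|\le Cs^2$. By (A3), $u_\alpha(z)$ then has the sign of $s$ and modulus at least $c|s|$. Lemma A.1 with $\phi=\psi_l(u_\alpha)-\psi_l(s)$ gives

$$\|\nabla G^{(l)}\{\tilde\gamma(q+s)\}-\psi_l(s){\rm Id}\|\le Cs^2h_l^{-2}(1+|s|/h_l)^{-5}.$$

The right side has integral at most $Ch_l$, and $\sum_l\psi_l=K_h-K_{1/h_0}$. Hence, for small $h_0$,

$$\sup_q\int_0^1\|\nabla G_q\{\tilde\gamma(s)\}-K_h^0(s-q){\rm Id}\|\,ds\le\tfrac14+Ch_0\le\tfrac12 .$$

By the Neumann series, $({\rm Id}+R)^{-1}$ has norm at most 2 for the supremum norm. By Minkowski's inequality, the same is true for the norm $\sup_q(E|g(q)|^2)^{1/2}$.

Finally we bound the bias. If $|z-\tilde\gamma(q+s)|\le h$, then $|\mathbf d|\le Cs^2+h$ and $1+|u_\alpha(z)|/h_l\ge c(1+|s|/h_l)$. Apply Lemma A.1 to the two coordinates of $\psi_l'(u_\alpha)v_\alpha/b_\alpha$. This bounds the second derivatives of $G^{(l)}$ at $z$ by

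$$C\{h_l^{-2}+(s^2+h)h_l^{-3}\}(1+|s|/h_l)^{-5},$$

whose integral over $s$ is at most $C/h_l$. Put $g=\gamma-\tilde\gamma$. Taylor's formula and the moment conditions on $K^0$ give

$$ES(q)=\int_0^1\nabla G_q\{\tilde\gamma(s)\}g(s)\,ds+O(D^2/h)=({\rm Id}+R)g(q)+O(h^\beta+D^2/h).$$

Applying $({\rm Id}+R)^{-1}$, and using (A.2) for the random part, proves the lemma. ∎

**Lemma A.3.** Suppose that $r_n\to0$. Let $p_0=p_{k+1}=1/4$ and $p_1=\dots=p_k=1/(2k)$. For large $n$ there is a nonrandom partition $\mathcal S_0,\dots,\mathcal S_{k+1}$ of $\{1,\dots,n\}$ such that $|\mathcal S_0|\ge n/8$ and

$$\sum_{l\ge0:\,h_l\ge h(D_*)}\frac1{t_l^2\lambda^{(i)}(t_l)}\le\frac{Cr_n^2}{p_i}\quad\text{for all }i,$$

where $\lambda^{(i)}$ denotes $\lambda_n$ computed from $\mathcal S_i$.

*Proof.* Choose $T$ for which the expression in (5) is at most $2r_n^2$. Then $T\ge r_n^{-1/\beta}/2\ge2t_l$ for all $l$ in the sum. Since $\lambda_n$ is nonincreasing,

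$$\sum_l\frac1{t_l^2\lambda_n(t_l)}\le C\sum_l\int_{t_l}^{2t_l}\frac{dt}{I_n(t)}\le Cr_n^2 .$$

It follows that $\sum_l1/\lambda_n(t_l)\le Cr_n^{2-2/\beta}\le Cr_n$.

Assign the indices independently to the groups, with probabilities $p_i$. Fix $l$, and write $N=N_n(t_l)=\sum_jQ_j$, where $Q_j$ is the contribution of observation $j$. Let $N^{(i)}$ be the sum over $\mathcal S_i$. The matrices $N^{-1/2}Q_jN^{-1/2}$ are nonnegative definite with norm at most $\pi/\lambda_n(t_l)$, and their traces sum to 2. Hence, in the Frobenius norm,

$$E\|N^{-1/2}N^{(i)}N^{-1/2}-p_i{\rm Id}\|_F^2\le2\pi p_i/\lambda_n(t_l).$$

By Chebyshev's inequality, $\lambda^{(i)}(t_l)<p_i\lambda_n(t_l)/2$ has probability at most $C/\{p_i\lambda_n(t_l)\}$. The sum of these probabilities over $i$ and $l$ is at most $Ck^2r_n\to0$. Also $P(|\mathcal S_0|<n/8)\to0$, so a suitable partition exists. ∎

### Proof of Theorem 1

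We use the standard interpolation inequalities for functions in a bounded subset of $\mathcal C^\beta[0,1]$:

$$\|g\|_\infty\le C\|g\|_2^{2\beta/(2\beta+1)},\qquad\|g'\|_\infty\le C\|g\|_\infty^{1-1/\beta}. \tag{A.3}$$

On the disc in step 1, (B1) gives $|f_j^{\rm ft}|\ge1/2$. So $\hat\phi$ is unbiased for $\int_0^1e^{i\xi\cdot\gamma(q)}dq$, with variance $O(1/n)$. This function of $\xi$ is entire, so its restriction to the disc determines the law of $(X,m(X))$, and hence $\gamma$. The map from $\gamma$ to that restriction is continuous and one-to-one on the compact set $\Gamma$, so its inverse is uniformly continuous. Thus $P(\|\tilde\gamma_0-\gamma\|_\infty>D_0)\to0$ uniformly over $\mathcal F$.

Suppose that $\|\tilde\gamma_{i-1}-\gamma\|_\infty\le D=D_{i-1}$, and condition on the earlier groups. By Lemmas A.2 and A.3, the $i$th update has bias at most $CD^{2\beta/(\beta+1)}$ and pointwise variance at most $Ckr_n^2$. With probability at least $1-Ck^{-3}$, its $L_2$ error is therefore at most $CD^{2\beta/(\beta+1)}+k^2r_n$. Projection onto $\Gamma$ at most doubles this error.

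Now $r_n=D_*^{2\beta/(\beta+1)}$, and $4\beta^2/\{(\beta+1)(2\beta+1)\}\ge16/15$ for $\beta\ge2$. So (A.3) gives

$$\|\tilde\gamma_i-\gamma\|_\infty\le CD^{16/15}+Ck^2D_*^{16/15}\le D/2\le D_i,$$

provided that $D_0$ is small and $n$ is large. By induction, $\|\tilde\gamma_k-\gamma\|_\infty\le D_*$ with probability tending to 1, uniformly over $\mathcal F$.

Condition on such a pilot, and write $\gamma\{\tilde F(x)\}=(x',m(x'))^\top$, so that $|x'-x|\le D_*$. By Lemmas A.2 and A.3, $(\hat x,\hat y)$ estimates $(x',m(x'))$ with mean squared error at most $Cr_n^2$. Since $m$ is Lipschitz, $\|m-\tilde m\|_\infty\le CD_*$. The mean value theorem and (A.3) then give

$$|m(x)-m(x')-\tilde m'(x)(x-x')|\le CD_*^{2-1/\beta}\le Cr_n .$$

The conditional mean squared error of (7) is thus at most $Cr_n^2$, and Markov's inequality completes the proof. ∎

### Proof of Theorem 2

To prove part (a), fix $t\ge1$. Put $T=t/c_2$, where $c_2=\sin(1/C_2)\le1/2$. Under Condition C, each $\varphi_{jk}$ is positive, even and nonincreasing on $[0,\infty)$, and $w_j(\alpha,s)=f_j^{\rm ft}(sv_\alpha)^2$.

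*Step 1: Two curves.* Let $\tau=(1,b)^\top$ point in the direction of the midpoint of $\mathcal A$, so that $v_\alpha\cdot\tau\ge c$ on $\mathcal A$. Start from the line of slope $b$ with the uniform design, and move the origin to its point above $x$. The curve becomes $s\mapsto s\tau$, $-x\le s\le1-x$. Put

$$c_0=\min(x,1-x)\min_{\alpha\in\mathcal A}v_\alpha\cdot\tau,\qquad c_1=c_0/16.$$

Choose $\mathbf e=(0,1)^\top-\vartheta\tau$ to minimize $\mathbf e^\top N_n(t)\mathbf e$. Because $\tau^\top N_n\tau\ge c\,{\rm tr}\,N_n$,

$$|\vartheta|\le C,\qquad c\le|\mathbf e|\le C,\qquad\mathbf e^\top N_n(t)\mathbf e=\frac{\det N_n(t)}{\tau^\top N_n(t)\tau}\le C\lambda_n(t). \tag{A.4}$$

Fix an integer $k_0\ge L+3$. Let $\zeta(u)=\zeta_0(u)\cos\{(|\tau|+2)u\}$, where $\zeta_0$ is a real Schwartz function with $\zeta_0(0)=1$ and $\zeta_0^{\rm ft}$ supported on $[-1/k_0,1/k_0]$. For odd $i\le k_0$, the Fourier transform of $\zeta^i$ vanishes on $(-|\tau|-1,|\tau|+1)$. Let $\chi$ be smooth, equal to 1 near 0, and supported in $\{s:|s\tau|\le c_1/4\}$. For $|\theta|\le1$ and $0<a\le cT^{-\beta}$, define

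$$\gamma_\theta(s)=s\tau+\theta\,\delta(s)\,\mathbf e,\qquad\delta(s)=a\chi(s)\zeta(Ts).$$

If $c$ is small, then $\|\delta\|_{\mathcal C^\beta}$ is small. The curves $\gamma_{\pm1}$ therefore correspond to pairs in $\mathcal F$, and $|\gamma_\theta|\le c_1/2$ on the support of $\chi$.

The point $\gamma_\theta(s)$ lies at height $\theta\delta(s)$ above the line. Its first coordinate vanishes at some $|s|\le Ca$, and there $\delta(s)\ge a/2$. Hence the two regression functions differ at $x$ by at least $a$.

*Step 2: Reduction to a Fourier integral.* Let $Z$ be one of the variables in (C1), with density $f_Z$.

- If $Z$ is normal, let $\kappa=2$, $\Lambda^0=N(0,2/3)$ and $\Theta^0(y)=e^{y^2/2}$.
- If $Z$ is symmetric gamma of order $\nu$, let $\kappa=1$, let $\Lambda^0$ have unit masses at $\pm2/3$, and let $\Theta^0=(9/5)^{\nu/2}$. Here $f_Z(u)\ge ce^{-|u|}$, because $Z$ has an independent Laplace summand.

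Put $\omega^0(u)=\int e^{yu}\Lambda^0(dy)$. In both cases $|f_Z^{\rm ft}(s-iy)|\le\Theta^0(y)f_Z^{\rm ft}(s)$ for $y$ in the support of $\Lambda^0$. Also, for every $r>0$,

$$\int e^{r|y|}\Theta^0\,d\Lambda^0\le Ce^{r^\kappa},\qquad\omega^0(u)^2\inf_{|u'-u|\le r}f_Z(u')\ge c(r)\,e^{|u|^\kappa/8}. \tag{A.5}$$

Let $p_{j,\pm}$ be the densities of $O_j$ under $\gamma_{\pm1}$, and write $z_k=v_{jk}\cdot z$. By (C3), the projection of the true point on $v_{j1}$ has density at least $c$ on $[-c_0,c_0]$. Therefore

$$p_{j,+}(z)\ge c\,P(|z_1-\sigma_{j1}Z_{j1}|\le c_0)\inf_{|u-z_2/\sigma_{j2}|\le C}f_{Z_{j2}}(u).$$

Using for each coordinate its own $\omega^0$ and $\kappa$, define

$$\omega_j(z)=\big[1+\exp\{-(c_0/\sigma_{j1})^\kappa/16\}\,\omega^0(z_1/\sigma_{j1})\big]\,\omega^0(z_2/\sigma_{j2}),$$

where the bracket is 1 if $\sigma_{j1}=0$.

We claim that $\omega_j^2p_{j,+}\ge c$ wherever $p_{j,+}\ne p_{j,-}$. The second coordinate is handled by the second inequality in (A.5). For the first coordinate, the probability above is at least $c$ when $|z_1|\le c_0$. When $|z_1|>c_0$ and $\sigma_{j1}>0$, use (A.5) again, with $r=c_0/C_2$. When $|z_1|>c_0$ and $\sigma_{j1}=0$, the two densities agree. This proves the claim.

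We can write $\omega_j(z)=\int e^{y\cdot z}\Lambda_j(dy)$, where $|f_j^{\rm ft}(\xi-iy)|\le\Theta_j(y)f_j^{\rm ft}(\xi)$ on the support of $\Lambda_j$. The first inequality in (A.5) and the choice of $c_1$ give $\int e^{c_1|y|}\Theta_j\,d\Lambda_j\le C$. Define

$$\Delta_y(\xi)=e^{-c_1|y|}\int\big\{e^{(i\xi+y)\cdot\gamma_1(s)}-e^{(i\xi+y)\cdot\gamma_{-1}(s)}\big\}\,ds .$$

The Fourier transform of $\omega_j(p_{j,+}-p_{j,-})$ is $\int e^{c_1|y|}\Delta_y(\xi)f_j^{\rm ft}(\xi-iy)\Lambda_j(dy)$. Parseval's identity and Minkowski's inequality yield

$$\chi_j^2:=\int\frac{(p_{j,+}-p_{j,-})^2}{p_{j,+}}\le C\sup_y\int|\Delta_y(\xi)|^2f_j^{\rm ft}(\xi)^2\,d\xi . \tag{A.6}$$

*Step 3: Bounds on $\Delta_y$.* We show that, uniformly in $y$,

$$|\Delta_y(\xi)|\le CaT^{-L-1}\quad\text{for }|\xi|\le T, \tag{A.7}$$

$$|\Delta_y(\xi)|\le C\frac aT(1+|\mathbf e\cdot\xi|)\Big(\frac T{|\xi|}\Big)^3\quad\text{for }\xi=\rho v_\alpha,\ \alpha\in\mathcal A,\ |\rho|\ge T, \tag{A.8}$$

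$$\int_{|\xi|\le\rho}|\Delta_y(\xi)|^2\,d\xi\le Ca^2\rho^3/T\quad\text{for }\rho\ge1. \tag{A.9}$$

Only the support of $\chi$ contributes to $\Delta_y$, and there $e^{y\cdot\gamma_\theta}\le e^{c_1|y|/2}$. The factor $e^{-c_1|y|}$ therefore absorbs this exponential and all powers of $1+|y|$.

For (A.7), expand in $\theta$ about 0, with a remainder of order $k_0$. Since $aT\le1/T$, the remainder is at most $C(aT)^{k_0}\le CaT^{2-k_0}$. The even terms cancel. The term of odd order $\ell$ is a constant multiple of

$$e^{-c_1|y|}\{a\,\mathbf e\cdot(i\xi+y)\}^\ell\int\big\{\zeta(Ts)^\ell e^{is\xi\cdot\tau}\big\}\big\{\chi(s)^\ell e^{sy\cdot\tau}\big\}\,ds .$$

The first factor of the integrand has bounded $L_1$ norm, and its Fourier transform vanishes on $(-T,T)$. The second factor is smooth and compactly supported. By Parseval's identity, the term is at most $a$ times a quantity that decays faster than any power of $T$. This proves (A.7).

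For the other two bounds, use

$$\Delta_y(\xi)=e^{-c_1|y|}\,\mathbf e\cdot(i\xi+y)\int_{-1}^1\int\delta(s)\,e^{(i\xi+y)\cdot\gamma_\theta(s)}\,ds\,d\theta .$$

If $\xi=\rho v_\alpha$, substitute $u=Ts$. The phase becomes $(\rho/T)\Phi(u)$, where $\Phi(u)=Tv_\alpha\cdot\gamma_\theta(u/T)$ satisfies $\Phi'\ge c$ and has bounded derivatives. Three integrations by parts give (A.8).

For (A.9), fix the second coordinate of $\xi$, and take the first coordinate of $\gamma_\theta(s)$ as the variable of integration. Apply Parseval's identity in the first coordinate of $\xi$, use $\|\delta\|_2^2\le Ca^2/T$, and integrate over the second coordinate.

*Step 4: Summation.* We split the integral in (A.6) into three regions. By (A.7), the disc $|\xi|\le T$ contributes at most $Ca^2T^{-L}$.

By (A.8) and polar coordinates, the region in (A.8) contributes at most

$$Ca^2\int_{\mathcal A}\{1+T^2(\mathbf e\cdot v_\alpha)^2\}\,w_j(\alpha,T)\,d\alpha .$$

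The term 1 can be absorbed as follows. The scales are bounded, so $\varphi_{jk}(s)\le C\varphi_{jk}(s'/2)$ for $|s-s'|\le1$. Hence $w_j(\alpha,T)\le Cw_j(\alpha',t)$ for $|\alpha-\alpha'|\le1/T$. The integral of $(\mathbf e\cdot v_{\alpha'})^2$ over such $\alpha'\in\mathcal A$ is at least $cT^{-3}$. Integrating over $\alpha$ shows that

$$\int_{\mathcal A}w_j(\alpha,T)\,d\alpha\le CT^2E_j,\qquad\text{where }E_j=\int_{\mathcal A}(\mathbf e\cdot v_\alpha)^2w_j(\alpha,t)\,d\alpha .$$

This region therefore contributes at most $Ca^2T^2E_j$.

On the remaining region, (C3) gives $|\xi\cdot v_{j2}|\ge c_2|\xi|$. If $Z_{j2}$ is normal, then $f_j^{\rm ft}(\xi)^2\le e^{-c|\xi|^2}$, and (A.9) bounds the contribution by $Ca^2T^{-L}$. Otherwise we also have $|\xi\cdot v_{j1}|\ge c_2|\xi|$, and

$$f_j^{\rm ft}(\xi)^2\le C\varphi_{j1}(t)^2\varphi_{j2}(t)^2(T/|\xi|)^4\le CE_j(T/|\xi|)^4 .$$

The last step uses $w_j(\alpha,t)\ge\varphi_{j1}(t)^2\varphi_{j2}(t)^2$ for all $\alpha$. Summing (A.9) over dyadic annuli bounds the contribution by $Ca^2T^2E_j$.

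Since $\sum_jE_j=\mathbf e^\top N_n(t)\mathbf e$, (A.4) gives

$$\sum_j\chi_j^2\le Ca^2\{I_n(t)/t+nt^{-L}\}.$$

Take $a^2$ to be a small multiple of $\min\{t^{-2\beta},t/I_n(t),t^L/n\}$, so that this sum is at most $1/2$. The chi-squared distance between the two product measures is then at most $e^{1/2}-1<1$, and their total variation distance is at most $1/2$. By Le Cam's two-point argument (Tsybakov 2009, chap. 2), every estimator has error at least $a/2$ with probability at least $1/4$ under one of the two. Choosing $t$ to attain at least half the supremum in (8) proves part (a).

To prove part (b), let $T_0=n^{1/L}$ and $T_1=(2\underline r_n^2)^{-1/(2\beta)}$. If $T_1\le T_0$, then $r_n^2\le1\le2T_0^{2\beta}\underline r_n^2$.

Otherwise, for $T_0\le t\le T_1$, the first and third terms in (8) exceed $\underline r_n^2$. Hence $t/I_n(t)\le\underline r_n^2$ on this interval. Also

$$\int_1^{T_0}\frac{dt}{I_n(t)}\le\frac1{\lambda_n(T_0)}\le T_0^2\,\underline r_n^2 .$$

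Taking $T=T_1$ in (5) gives $r_n^2\le(2+T_0^2+\log T_1)\underline r_n^2$. Finally, $t=1$ in (8) gives $\underline r_n^2\ge c/n$, so $\log T_1\le C(1+\log n)$. In both cases $r_n^2\le Cn^{2\beta/L}\underline r_n^2$. ∎

### Proof of Proposition 1

For a unit vector $\mathbf e$, put

$$P_j(t)=t^3\int_{\mathcal A}(\mathbf e\cdot v_\alpha)^2w_j(\alpha,t)\,d\alpha,\qquad P_{jk}(t)=\varphi_{jk}(t)^2\{1+t^2(\mathbf e\cdot v_{jk})^2\}.$$

Then $I_n=\min_{\mathbf e}\sum_jP_j$ and $J_n=\min_{\mathbf e}\sum_{j,k}P_{jk}$, so it suffices to compare the terms for each $j$. We always have $\varphi_{j1}(t)\ge e^{-Ct^2}$. Hence, if $Z_{j2}$ is normal,

$$(1+t^3)\varphi_{j2}(Ct)^2\le C\varphi_{j1}(t)^2\quad\text{for all }t>0. \tag{A.10}$$

Suppose that $v_{jk}$ lies inside the arc as in (C3). For $v_\alpha$ within angle $c/t$ of $v_{jk}$, we have $w_j(\alpha,t)\ge c\varphi_{jk}(t)^2$. Integrating over these angles gives $P_j(t)\ge cP_{jk}(t)$. If $v_{j2}$ does not lie inside the arc, then $Z_{j2}$ is normal and (A.10) applies. This proves the lower bound.

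For the upper bound, every $v_\alpha$ makes an angle $\phi\le\pi/4$ with some $\pm v_{jk}$, and then $(\mathbf e\cdot v_\alpha)^2\le2(\mathbf e\cdot v_{jk})^2+2\phi^2$. If the other component has scale at least $1/C_2$, then

$$w_j(\alpha,t)\le C\varphi_{jk}(t/2)^2(1+t\phi)^{-4},$$

and these angles contribute at most $CP_{jk}(t/2)$ to $P_j(t)$. In the remaining case, $k=2$ and $Z_{j2}$ is normal. The contribution is then at most $Ct^3\varphi_{j2}(t/2)^2\le CP_{j1}(ct)$, by (A.10). ∎

### Proof of Proposition 2

Let $H(y)=E[\Omega(X)1\{m(X)\le y\}]$. By (D3), $\|H\|_{\mathcal C^\beta(\mathbb R)}\le C$ and $H\{m(x)\}=E[\Omega(X)1\{X\le x\}]$. Moreover, $|H(y)-H\{m(x)\}|\asymp|y-m(x)|$ for $|y|\le C_3+1$.

By (D1), the $\Omega_j$ are uniformly bounded, and $E\Omega_j(u+U_j)=\Omega(u)$. Also $\sum_jEg_j^U(u+U_j)=g*V_h(u)$, and likewise for $\eta$. Therefore

$$E\hat H(y)=V_h*H(y)-V_h*H(-C_3-1)-\int_{-\infty}^x\Omega\,d(V_h*F_X)=H(y)-H\{m(x)\}+O(h^\beta).$$

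For the last integral we integrated by parts and used $V_h*F_X-F_X=O(h^\beta)$ on the support of $\Omega$.

Both functions $g$ that occur in $\hat H$ satisfy $|g^{\rm ft}(t)|\le C/(1+|t|)$. By (D2) and Parseval's identity, ${\rm var}\,\hat H(y)\le C\varrho_n^2$.

Let $y^*$ be a grid point within $\varrho_n$ of $m(x)$, so that $E\hat H(y^*)^2\le C\varrho_n^2$. If $|y-m(x)|\ge i\varrho_n$, then Chebyshev's inequality gives $P\{|\hat H(y)|\le|\hat H(y^*)|\}\le C/i^2$. Summing over the grid yields $P(|\bar m_n(x)-m(x)|\ge d\varrho_n)\le C/d$ for $d\ge1$. ∎
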